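# Heterogeneous Distributional Treatment Effects: Scale-Free Testing and Its Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for conditional distributional treatment effects can show that a treatment does something. They do not show that it acts differently on different units, and tests of a constant effect depend on the outcome scale. We study the smallest fraction of units whose treated outcome can fail to be a common function of their control outcome. This fraction is identified, and it vanishes exactly when the treated outcome laws are Blackwell garblings of the control laws. We determine the minimax separation rate for testing that it vanishes, up to logarithmic factors, for all dimensions and all Hölder smoothness levels. The rate lies strictly between those for testing no effect and for estimating the outcome laws, and it has a phase transition. For a scalar covariate, a scalar outcome and Lipschitz densities, it is $n^{-3/11}$. A doubly robust, polynomial-time test attains it. Over a wide range of smoothness levels, a variant needs nothing from the propensity score beyond overlap. We also find the minimax rate under kernel discrepancies, where root-$n$ detection is impossible.

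## 1 Introduction

Kernel methods can detect treatment effects that leave conditional means unchanged (Park et al., 2021). Motivated by effects that vary across subpopulations, Jain and Luedtke (2026) gave a valid doubly robust test of $P_{Y(1)\mid X}=P_{Y(0)\mid X}$. They examined heterogeneity through the associated witness function.

Rejecting that null does not establish heterogeneity. If $Y(1)=Y(0)+1$ for everyone, the null is false and the witness function generally varies with the covariates. Testing for a constant additive effect only moves the difficulty, since $Y(1)=2Y(0)$ is heterogeneous on one scale and constant on another. For vector outcomes there may be no preferred scale at all.

We therefore ask whether *any* single rule could turn control outcomes into treated outcomes. Define

$$
\delta(P)=\inf_{g}\ \inf\ \Pr\{Y(1)\neq g(Y(0))\}. \tag{1}
$$

Here $g$ ranges over Borel maps. The inner infimum ranges over joint laws of $(X,Y(0),Y(1))$ with the identified marginals $P_{X,Y(0)}$ and $P_{X,Y(1)}$. Thus every rule fails for at least a fraction $\delta(P)$ of the population. We test

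$$
H_0:\ \delta(P)=0 .
$$

Suppose the conditional outcome densities have smoothness $s_X$ in $d_X$ covariates and $s_Y$ in $d_Y$ outcome coordinates. Put $D_X=d_X/s_X$, $D_Y=d_Y/s_Y$ and $D=\min(D_X,D_Y)$. We show that the smallest detectable value of $\delta$ is $n^{-1/\kappa}$ up to logarithmic factors, where

$$
\boxed{\ \kappa=2+D_Y+\max\Big\{\frac{D_X}{2},\ \frac{2D}{2+D}\Big\}.\ } \tag{2}
$$

The table compares this with the classical testing and estimation rates (Ingster and Suslina, 2003; Tsybakov, 2009).

| Task | Reciprocal of the rate exponent | Rate when $D_X=D_Y=1$ |
|---|---|---|
| Test for any effect | $2+(D_X+D_Y)/2$ | $n^{-1/3}$ |
| **Test for heterogeneity** | $\kappa$ | $n^{-3/11}$ |
| Estimate the outcome laws | $2+D_X+D_Y$ | $n^{-1/4}$ |

Earlier work, including the sources of our techniques, is discussed in App. A.

**Our Contributions.**

1. We identify (1) as a Le Cam deficiency, so testing $H_0$ means testing Blackwell's order between two unknown experiments.
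2. We establish the exponent (2). To our knowledge, this is the first minimax testing rate for that order over smoothness classes.
3. We attain the rate by convex optimization. The test is doubly robust, and a variant needs no propensity model when $D_X<4+2D_Y$.
4. We show that, in the kernel norm of Jain and Luedtke (2026), the minimax rate is $n^{-1/(2+D_Y)}$ up to logarithmic factors.

## 2 Preliminaries

### 2.1 Problem Setup

The data are $n$ independent copies of $(X,A,Y)\sim P$, with $X\in\mathcal X=[0,1]^{d_X}$, $A\in\{0,1\}$ and $Y\in\mathcal Y=[0,1]^{d_Y}$. Under consistency and unconfoundedness, the law $P_{a,x}$ of $Y(a)$ given $X=x$ is that of $Y$ given $(A,X)=(a,x)$. Write $\pi_a(x)=P(A=a\mid X=x)$.

Fix $s_X,s_Y>0$ and $B\ge2$. The model $\mathcal P$ consists of the laws satisfying the following conditions.

1. $X$ has a density $f$ with values in $[1/B,B]$, and $\pi_0,\pi_1\ge1/B$.
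2. $P_{a,x}$ has a density $p_a(y\mid x)$ with values in $[1/B,B]$.
3. $\|p_a(y\mid\cdot)\|_{C^{s_X}}\le B$ for all $y$, and $\|p_a(\cdot\mid x)\|_{C^{s_Y}}\le B$ for all $x$.

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of them. Neither $f$ nor $\pi_a$ is assumed smooth. Let $\mathcal P^\circ$ be the randomized submodel with $f\equiv1$ and $\pi_a\equiv1/2$.

We write $L=\log n$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(\mathcal X,dx)$. Constants $c,C$ may change between occurrences. They depend only on $B$, the dimensions and the smoothness levels, and in App. E also on the reproducing kernels.

### 2.2 Scale-Free Heterogeneity

For a Markov kernel $K$ on $\mathcal Y$, let $P_{0,x}K=\int K(y,\cdot)\,P_{0,x}(dy)$.

**Proposition 2.1 (Identification).** *For every $P\in\mathcal P$,*

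$$
\delta(P)=\inf_K\ \mathbb E\big[\mathrm{TV}(P_{1,X},\,P_{0,X}K)\big]. \tag{3}
$$

The proof is in App. B. The right side is the deficiency of Le Cam (1964), averaged over the covariate law. It vanishes when one channel carries every control law to the corresponding treated law, as in Blackwell (1953).

In particular, $H_0$ allows $Y(1)=g(Y(0),U)$ for any noise $U$ independent of $(X,Y(0))$. Rejecting $H_0$ shows that the covariates affect the treated outcome beyond what the control outcome explains, however the potential outcomes are coupled. In the opening example of Jain and Luedtke (2026, Fig. 1), the right side of (3) equals $1/2$.

Some regularity is necessary. Take any randomized experiment in which $Y(0)$ has no atoms, and draw $M$ triples $(X,Y(0),Y(1))$. Their empirical law satisfies $H_0$, because the control outcomes are distinct. Averaged over the draw, an $n$-sample from it is within $n^2/M$ in total variation of an $n$-sample from the original law. Letting $M\to\infty$ shows that a test valid without regularity has power at most its level.

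### 2.3 Estimating Outcome Profiles

Call $x\mapsto p_a(y\mid x)$ the *profile* of outcome $y$ in arm $a$. Given a resolution $\epsilon\in(0,1)$, divide $\mathcal X$ and $\mathcal Y$ into

$$
m_X=\lceil\epsilon^{-1/s_X}\rceil^{d_X}\quad\text{and}\quad m_Y=\lceil\epsilon^{-1/s_Y}\rceil^{d_Y}
$$

equal cubes. Let $\Pi_X$ and $\Pi_Y$ be the Lebesgue-orthogonal projections onto piecewise polynomials of degrees $\lceil s_X\rceil-1$ and $\lceil s_Y\rceil-1$. We use the same symbols for their integral kernels.

Also divide $\mathcal Y$ into $N=\lceil\epsilon^{-1/\min(s_Y,1)}\rceil^{d_Y}$ equal cubes $E_j$ with centers $y_j$. Set $F_j=N\,\Pi_Y1_{E_j}$.

Split the sample into folds $\mathcal I_1,\mathcal I_2$ of sizes $n_r\ge\lfloor n/2\rfloor$. We consider two constructions of a function $\hat\mu^r_{a,j}$ from fold $r$.

**Least squares (LS).** Regress $F_j(Y_i)$ on the range of $\Pi_X$, using the units $i\in\mathcal I_r$ with $A_i=a$. Take the minimum-norm solution.

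**Doubly robust (DR).** Let $\hat\pi_a\ge1/B$ and $0\le\hat p_a\le B$ be nuisance estimates from independent data, treated as fixed. With $\hat\nu_{a,j}(x)=\int F_j(y)\hat p_a(y\mid x)\,dy$, put

$$
U_{i,a,j}=\frac{1\{A_i=a\}}{\hat\pi_a(X_i)}\{F_j(Y_i)-\hat\nu_{a,j}(X_i)\}+\hat\nu_{a,j}(X_i),
\qquad
\hat\mu^r_{a,j}=\frac1{n_r}\sum_{i\in\mathcal I_r}U_{i,a,j}\,\Pi_X(\cdot,X_i).
$$

For DR we use the product-rate condition

$$
\max_a\ \sup_y\ \big\|(\hat\pi_a-\pi_a)\,\{\hat p_a(y\mid\cdot)-p_a(y\mid\cdot)\}\big\|\le B\epsilon. \tag{4}
$$

It holds with $\hat p_a=0$ whenever the propensity score is known.

### 2.4 A Convex Test Statistic

Index profiles by $u=(a,j)$, and let $e_u$ be the standard basis of $\mathbb R^{2N}$. Let $\mathcal K_N$ be the nonnegative $N\times N$ matrices with row sums $1$ and column sums at most $B^2$. For $\mathbf K\in\mathcal K_N$, set

$$
w_j(\mathbf K)=e_{(1,j)}-\sum_iK_{ij}\,e_{(0,i)} .
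$$

**Algorithm 1 (Heterogeneity statistic).**

1. Compute $\hat\mu_u^1,\hat\mu_u^2$ by LS or DR at resolution $\epsilon_n=(L/n)^{1/\kappa}$.
2. Form $\hat G_{uv}=\tfrac12\{\langle\hat\mu^1_u,\hat\mu^2_v\rangle+\langle\hat\mu^1_v,\hat\mu^2_u\rangle\}$.
3. Let $\tilde G$ be a positive semidefinite matrix nearest to $\hat G$ in the entrywise maximum norm.
4. Return
$$
T_n=\min_{\mathbf K\in\mathcal K_N}\Big\{\frac1N\sum_{j=1}^Nw_j(\mathbf K)^\top\tilde G\,w_j(\mathbf K)\Big\}^{1/2}.
$$

Step 3 is a semidefinite program, and step 4 is a convex quadratic program. For fixed dimensions and smoothness, both have size polynomial in $n$. Solving them to accuracy $\epsilon_n^2$ suffices.

## 3 Main Results

### 3.1 Theoretical Guarantees

**Theorem 3.1 (Validity and power).** *Suppose that either*

*(i) Algorithm 1 uses DR, and (4) holds with $\epsilon=\epsilon_n$; or*

*(ii) Algorithm 1 uses LS, and $D_X<4+2D_Y$.*

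*There are constants $C_1,C_2,n_0$ such that, for $n\ge n_0$ and $P\in\mathcal P$:*

1. *if $\delta(P)=0$, then $P^n(T_n>C_1\epsilon_n)\le1/n$;*
2. *if $\delta(P)\ge C_2\epsilon_n$, then $P^n(T_n\le C_1\epsilon_n)\le1/n$.*

No test improves the exponent, even in a randomized experiment with a known covariate law.

**Theorem 3.2 (Minimax lower bound).** *There is $c>0$ such that every sequence of tests $\phi_n$ satisfies*

$$
\liminf_{n\to\infty}\Big[\sup_{P\in\mathcal P^\circ:\ \delta(P)=0}P^n(\phi_n=1)+\sup_{P\in\mathcal P^\circ:\ \delta(P)\ge cn^{-1/\kappa}L^{-4}}P^n(\phi_n=0)\Big]\ge1 .
$$

The proofs are in Apps. C and D. Together they settle the exponent for randomized experiments at all smoothness levels. When $D_X<4+2D_Y$, they also settle it over all of $\mathcal P$, with unknown and arbitrarily rough propensity score and covariate density.

**The two regimes.** There are about $\epsilon^{-D_Y}$ distinguishable profiles. Each is observed with noise variance $\sigma^2=\epsilon^{-D_Y}/n$ per coordinate. A test faces two obstacles.

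- *Matching.* It does not know which control outcome produced which treated outcome. Comparing individual profiles requires $\sigma^2\epsilon^{-D_X/2}\lesssim\epsilon^2$.
- *Mixing.* A treated profile may be a mixture of control profiles. Their convex hull can have effective dimension $\epsilon^{-2D/(2+D)}$, which requires $\sigma^2\epsilon^{-2D/(2+D)}\lesssim\epsilon^2$.

These requirements give the two terms in (2). When $d_X=d_Y=d$ and $s_X=s_Y=s$, the transition is at $s=d/2$.

**Why testing is faster than estimation.** The profiles cannot be estimated to accuracy $\epsilon_n$. Their configuration can nevertheless be recovered to that accuracy, up to an isometry. Let $\mathcal Ah=h$ for LS and $\mathcal Ah=\Pi_X(fh)$ for DR, and put $\mu_{(a,j)}=\mathcal A\,p_a(y_j\mid\cdot)$.

**Proposition 3.3 (Recovery up to isometry).** *Under the conditions of Theorem 3.1, with probability at least $1-1/n$ there exist $z_u\in L^2(\mathcal X)$ such that*

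$$
\max_u\|z_u-\mu_u\|\le C\epsilon_n,\qquad\max_{u,v}|\tilde G_{uv}-\langle z_u,z_v\rangle|\le C\epsilon_n^2 .
$$

Linear isometries preserve mixture relations, so this is all that the test needs.

### 3.2 Kernel Discrepancies

Smoothing with fixed kernels makes the estimand of Jain and Luedtke (2026) root-$n$ estimable. We now ask whether it does the same for heterogeneity.

Let $k$ and $\ell$ be continuous characteristic kernels on $\mathcal X$ and $\mathcal Y$, with tensor product RKHS $\mathcal H=\mathcal H_X\otimes\mathcal H_Y$. Define

$$
\delta_{\mathcal H}(P)=\inf_K\Big\|\iint k(x,\cdot)\otimes\ell(y,\cdot)\,(P_{1,x}-P_{0,x}K)(dy)\,f(x)\,dx\Big\|_{\mathcal H}.
$$

Fixing $K$ to be the identity gives the norm of their estimand.

**Theorem 3.4 (Minimax rate in kernel norm).** *Let $\bar\epsilon_n=(L/n)^{1/(2+D_Y)}$.*

1. *Suppose (4) holds with $\epsilon=\bar\epsilon_n$. For large $n$, there is a test of $H_0$ against $\delta_{\mathcal H}(P)\ge C\bar\epsilon_n$ over $\mathcal P$ with both error probabilities at most $1/n$.*
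2. *The conclusion of Theorem 3.2 holds for the alternative $\delta_{\mathcal H}(P)\ge c\,n^{-1/(2+D_Y)}L^{-3}$.*

The proof is in App. E. Kernel smoothing thus removes the covariate dimension from the exponent, but it does not restore the parametric rate at any finite smoothness.

## 4 Discussion

Heterogeneity that no rescaling can remove is identified and testable. Detecting it is polynomially harder than detecting an effect, and polynomially easier than learning the outcome laws.

Our bounds leave a logarithmic gap. The rejection threshold is conservative and depends on $B$ and the smoothness levels, so a data-driven calibration would be useful in practice. We also do not determine the rate when $D_X\ge4+2D_Y$ and condition (4) is unavailable.

# Appendix

## A Extended Related Work

Recent kernel tests (Jain and Luedtke, 2026; Zenati and Gretton, 2026; Leman et al., 2026) take equality of outcome laws as their null. Crump et al. (2008) and Ding et al. (2016) test for constant effects on a given scale. Kennedy et al. (2024) and Liu and Neykov (2026) give minimax estimation rates for conditional mean effects.

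Cox (1984) discusses interactions that a transformation can remove. Heckman et al. (1997) bound heterogeneity over couplings of the potential outcomes. Transition probabilities shared across populations appear as an identifying assumption in Huitfeldt et al. (2018) and Wu and Mao (2025). Our null is a continuous-outcome form of that assumption.

The closest minimax work tests membership in a known convex set (Juditsky and Nemirovski, 2002; Blanchard et al., 2018). Here the set of garblings must itself be learned from the control arm.

Several of our tools have earlier sources. Proposition 2.1 uses the purification idea of Dvoretzky et al. (1951). The DR construction is a localized version of the one-step estimator of Jain and Luedtke (2026), and the semidefinite projection appears in Datta and Zou (2017). The exponent $2D/(2+D)$ is the convex-hull entropy exponent of Ball and Pajor (1990). The permutation calculation comes from the broken sample problem (Bai and Hsing, 2005). Moment matching for absolute values goes back to Lepski et al. (1999), and the reweighting in Lemma D.2 follows Wu and Yang (2016).

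## B Formulating the Estimand

**Proof of Proposition 2.1.** Fix $g$. Conditionally on $X$, maximally couple $Y(1)$ with $g(Y(0))$, and then draw $Y(0)$ given $X$ and $g(Y(0))$. By the coupling inequality this is optimal. Hence the inner infimum in (1) equals $\mathbb E\,\mathrm{TV}(P_{1,X},g_\#P_{0,X})$. Maps are Markov kernels, so $\delta(P)$ is at least the right side of (3).

Conversely, fix $K$ and divide $\mathcal Y$ into cubes of side $h$. Let $\bar P_{0,x}$ be obtained by averaging $p_0(\cdot\mid x)$ over each cube. Every Borel probability on $\mathcal Y$ is a Borel image of the uniform law on a cube. We may therefore define $g$ cube by cube so that it sends $\mathrm{Unif}(E)$ to $\mathrm{Unif}(E)K$ for each cube $E$.

Then $g_\#\bar P_{0,x}=\bar P_{0,x}K$ for every $x$. Consequently,

$$
\mathrm{TV}(g_\#P_{0,x},P_{0,x}K)\le2\,\mathrm{TV}(P_{0,x},\bar P_{0,x})\le Ch^{\min(s_Y,1)}.
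$$

Let $h\to0$. ∎

## C Guarantees for the Test

### C.1 Supporting Lemmas

We use standard properties of the piecewise polynomial projection $\Pi$ on $m$ equal cubes in dimension $d$. Its rank is at most $Cm$. Its kernel is bounded by $Cm$ and vanishes unless both arguments share a cube. Moreover,

$$
\|h-\Pi h\|_\infty\le C\|h\|_{C^s}m^{-s/d},\qquad
\|\Pi h\|_\infty\le C\sqrt m\,\max_{\text{cubes }E}\|1_E\Pi h\|_2. \tag{5}
$$

It follows that $\|F_j\|_\infty\le Cm_Y$ and $\|F_j\|_1\le C$. It also follows that $\nu_{a,j}(x)=\int F_j(y)p_a(y\mid x)\,dy$ satisfies

$$
\|\nu_{a,j}-p_a(y_j\mid\cdot)\|_\infty\le C\epsilon. \tag{6}
$$

We cite two concentration inequalities.

- **Bernstein** (Pinelis, 1994). If independent centered Hilbert-valued $\zeta_i$ satisfy $\|\zeta_i\|\le b$ and $\sum\mathbb E\|\zeta_i\|^2\le v$, then $\Pr(\|\sum\zeta_i\|\ge t)\le2\exp\{-t^2/(2v+2bt/3)\}$.
- **Matrix Chernoff** (Tropp, 2012). Let $\Gamma$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$. If $\mathbb E\Gamma\succeq\lambda I$, then $\Gamma\succeq\lambda I/2$ except with probability $qe^{-\lambda/(8b)}$.

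For $\mathbf K\in\mathcal K_N$, define the residuals

$$
r_j(x)=p_1(y_j\mid x)-\sum_iK_{ij}\,p_0(y_i\mid x).
$$

**Lemma C.1 (Discretization).** *At any resolution $\epsilon$:*

*(i) If $\delta(P)=0$, some $\mathbf K\in\mathcal K_N$ has $\max_j\|r_j\|\le C\epsilon$.*

*(ii) For each $\mathbf K\in\mathcal K_N$, there is a Markov kernel $K$ such that the density of $P_{1,x}-P_{0,x}K$ is within $C\epsilon$ of $r_j(x)$ on $E_j$, for all $x$ and $j$.*

*Proof.* Each $p_a(\cdot\mid x)$ varies by at most $C\epsilon$ on each $E_j$.

(i) Given a Markov kernel $K$, put

$$
K_{ij}=N\int_{E_i}K(y,E_j)\,dy,\qquad c_j=\sum_iK_{ij},\qquad q_j(x)=N(P_{0,x}K)(E_j).
$$

The rows of this matrix sum to one, and

$$
q_j(x)\ge c_j/B,\qquad\Big|q_j(x)-\sum_iK_{ij}p_0(y_i\mid x)\Big|\le C\epsilon\,c_j .
$$

Along a minimizing sequence in (3), $q_j(x)\to NP_{1,x}(E_j)$ in $L^1(dx)$. Pass to a subsequence on which this convergence holds almost everywhere and the matrices converge. Since $NP_{1,x}(E_j)\le B$, the limit matrix has $c_j\le B^2$. The second inequality then gives $|r_j|\le C\epsilon$ almost everywhere.

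(ii) From a point of $E_i$, choose $j$ with probability $K_{ij}$ and output a uniform point of $E_j$. The resulting density on $E_j$ is $\sum_iK_{ij}NP_{0,x}(E_i)$. The claim follows because $\sum_iK_{ij}\le B^2$. ∎

**Lemma C.2 (Approximate low rank).** *For each $R\ge1$, there is a nonrandom subspace $V$ of dimension at most $CR$ with $\max_u\operatorname{dist}(\mu_u,V)\le CR^{-1/D}$.*

*Proof.* Since $\mathcal A$ is linear with norm at most $B$, it suffices to approximate the profiles and apply $\mathcal A$ to the approximating space.

If $D=D_X$, use piecewise polynomials in $x$ on $\lceil R^{1/d_X}\rceil^{d_X}$ cubes and apply (5).

If $D=D_Y$, project in $y$ on $\lceil R^{1/d_Y}\rceil^{d_Y}$ cubes. By (5), $p_a(y\mid x)$ is uniformly within $CR^{-1/D}$ of a sum $\sum_lh_l(y)g_{a,l}(x)$ with at most $CR$ terms. Take the span of the $g_{a,l}$. ∎

For the rest of this appendix, $\epsilon=\epsilon_n$, $m=m_X$ and $\sigma^2=m_Y/n$.

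**Lemma C.3 (Bias and noise).** *The following holds for DR under (4). For LS with $D_X<4+2D_Y$ and large $n$, it holds conditionally on $(X_i,A_i)_{i\le n}$, outside an event of probability $1/(2n)$.*

*We have $\hat\mu^r_u=\sum_{i\in\mathcal I_r}\zeta_i$ with independent summands in the range of $\Pi_X$, and the folds are independent. The bias $b^r_u=\mathbb E\hat\mu_u^r-\mu_u$ and the summands satisfy*

$$
\|b_u^r\|\le C\epsilon,\qquad\|\zeta_i\|\le C\sigma^2\sqrt m,\qquad\|\zeta_i\|_1\le C\sigma^2,
$$

$$
\sum_i\mathbb E\langle\zeta_i,h\rangle^2\le C\sigma^2\|h\|^2\quad\text{for every }h\in L^2(\mathcal X).
$$

*Proof.* **DR.** We have $|U_{i,a,j}|\le Cm_Y$ and $\mathbb E[U_{i,a,j}^2\mid X_i]\le Cm_Y$. The function $\Pi_X(\cdot,X_i)$ has $L^2$ norm at most $C\sqrt m$ and $L^1$ norm at most $C$. Also $\langle\zeta_i,h\rangle=U_{i,a,j}(\Pi_Xh)(X_i)/n_r$. Together with $f\le B$, these facts give the three bounds on the summands.

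For the bias,

$$
\mathbb E[U_{i,a,j}\mid X_i=\cdot\,]=\nu_{a,j}+(\pi_a/\hat\pi_a-1)(\nu_{a,j}-\hat\nu_{a,j}).
$$

By Minkowski's inequality and (4), the last term has norm at most $C\epsilon\|F_j\|_1\le C\epsilon$. Apply $\mathcal A$ and use (6).

**LS.** On the range of $\Pi_X$, define

$$
\Gamma=\frac1{n_r}\sum_{i\in\mathcal I_r}1\{A_i=a\}\,\Pi_X(\cdot,X_i)\otimes\Pi_X(\cdot,X_i).
$$

Its mean is at least $B^{-2}I$, and its summands have norm at most $Cm/n$. The condition $D_X<4+2D_Y$ gives $D_X<\kappa$, so $n/m$ grows polynomially. By matrix Chernoff, $\Gamma\succeq cI$ in both arms and both folds, outside an event of probability $1/(2n)$. Condition on such a design.

The summands are

$$
\zeta_i=n_r^{-1}1\{A_i=a\}F_j(Y_i)\,\Gamma^{-1}\Pi_X(\cdot,X_i).
$$

Since $\Gamma$ is block diagonal, each is supported on one cube. This gives the two norm bounds. Further,

$$
\sum_i\mathbb E\langle\zeta_i,h\rangle^2\le\frac{Cm_Y}{n_r}\langle\Gamma^{-1}\Pi_Xh,\Pi_Xh\rangle\le C\sigma^2\|h\|^2 .
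$$

The conditional mean of $\hat\mu^r_u$ is the least squares fit to $\nu_{a,j}$. By (5) and (6), $\nu_{a,j}$ is uniformly within $C\epsilon$ of $\Pi_X\mu_u$, which the fit reproduces exactly. The fit to the difference has empirical norm at most $C\epsilon$, and hence $L^2$ norm at most $C\epsilon$. Finally, $\|\Pi_X\mu_u-\mu_u\|\le C\epsilon$. ∎

### C.2 Proof of Proposition 3.3

Put $R=\epsilon^{-2D/(2+D)}$ and $\omega=\sigma^2L$. The definitions of $\kappa$ and $\epsilon_n$ give

$$
\omega(\sqrt m+R)\le C\epsilon^2,\qquad R^{-1/2-1/D}=\epsilon. \tag{7}
$$

Write $\hat\mu^r_u=\mu_u+b^r_u+\xi^r_u$, where $\xi_u^r$ is centered. Let $V$ be as in Lemma C.2, and write $P_W$ for orthogonal projection onto a subspace $W$.

For any fixed $h$ and $W$, Lemma C.3 and Bernstein's inequality give

$$
|\langle\xi^r_u,h\rangle|\le C\big\{\sqrt\omega\,\|h\|+\omega\min(\|h\|_\infty,\sqrt m\,\|h\|)\big\}, \tag{8}
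$$

$$
\|P_W\xi^r_u\|\le C\big\{\sqrt{\omega\dim W}+\omega\sqrt m\big\}. \tag{9}
$$

By enlarging $C$, each failure probability can be made smaller than any fixed power of $1/n$. We use polynomially many instances, so all of them hold outside an event of probability $1/(2n)$.

*Step 1: products of errors.* Apply (9) to the range of $\Pi_X$, and then to the polynomials on each cube. With (5) and (7), this yields

$$
\|\xi^2_v\|\le C\sqrt{\omega m},\qquad\|\xi^2_v\|_\infty\le C\sqrt m\,(\sqrt\omega+\omega\sqrt m)\le C\sqrt m .
$$

Condition on the second fold and take $h=\xi_v^2$ in (8). Then

$$
|\langle\xi^1_u,\xi^2_v\rangle|\le C\omega\sqrt m\le C\epsilon^2 .
$$

Taking $h=b^{r'}_v$ in (8) gives $|\langle\xi^r_u,b^{r'}_v\rangle|\le C\epsilon^2$. Hence the total errors $\eta^r_u=b^r_u+\xi^r_u$ satisfy

$$
|\langle\eta^1_u,\eta^2_v\rangle|\le C\epsilon^2. \tag{10}
$$

*Step 2: signal outside $V$.* By (8), Lemma C.2 and (7),

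$$
|\langle P_{V^\perp}\mu_u,\xi^r_v\rangle|\le C(\sqrt\omega+\omega\sqrt m)R^{-1/D}\le C(\epsilon R^{-1/2-1/D}+\epsilon^2)\le C\epsilon^2. \tag{11}
$$

*Step 3: absorbing the noise inside $V$.* Let a bar denote the average over the two folds, and define

$$
z_u=\mu_u+\bar b_u+P_V\bar\xi_u .
$$

By (9) and (7), $\|z_u-\mu_u\|\le C\epsilon$. Expanding the inner products gives

$$
\begin{aligned}
\hat G_{uv}-\langle z_u,z_v\rangle
={}&\langle P_{V^\perp}\mu_u,\bar\xi_v\rangle+\langle P_{V^\perp}\mu_v,\bar\xi_u\rangle\\
&+\tfrac12\{\langle\eta^1_u,\eta^2_v\rangle+\langle\eta^1_v,\eta^2_u\rangle\}-\langle z_u-\mu_u,z_v-\mu_v\rangle .
\end{aligned}
$$

By (10) and (11), every term is at most $C\epsilon^2$ in absolute value. The Gram matrix of the $z_u$ is positive semidefinite, so $\tilde G$ is at least as close to $\hat G$ as that matrix is. The triangle inequality completes the proof. ∎

### C.3 Proof of Theorem 3.1

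Work on the event of Proposition 3.3. Every $w=w_j(\mathbf K)$ has $\ell_1$ norm at most $1+B^2$ and satisfies $\sum_uw_u\mu_u=\mathcal Ar_j$. Therefore, simultaneously for all $\mathbf K$ and $j$,

$$
\big|(w^\top\tilde Gw)^{1/2}-\|\mathcal Ar_j\|\big|\le C\epsilon. \tag{12}
$$

*Statement 1.* If $\delta(P)=0$, then Lemma C.1(i) and (12) give $T_n\le C_1\epsilon$.

*Statement 2.* We first show that $\|r_j\|\le B\|\mathcal Ar_j\|+C\epsilon$. This is immediate for LS. For DR, the $C^{s_X}$ norm of $r_j$ is at most $B(1+B^2)$, so $\|r_j-\Pi_Xr_j\|\le C\epsilon$. Hence

$$
\|\mathcal Ar_j\|\,\|r_j\|\ge\langle fr_j,\Pi_Xr_j\rangle\ge B^{-1}\|r_j\|^2-C\epsilon\|r_j\|,
$$

which proves the claim.

Now let $\mathbf K$ attain $T_n$. By (3), Lemma C.1(ii), (12) and Cauchy–Schwarz,

$$
\delta(P)\le\frac{B}{2N}\sum_j\|r_j\|+C\epsilon\le C(T_n+\epsilon).
$$

Any $C_2>C(C_1+1)$ gives the result. ∎

## D Lower Bounds

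Throughout, $f\equiv1$ and $\pi_a\equiv1/2$. It suffices to construct two priors that give mass $1-o(1)$ to the null and to the alternative, respectively, and whose mixtures of $P^n$ have total variation distance $o(1)$.

Fix nonzero $C^\infty$ functions $\varphi$ on $\mathcal X$ and $\chi$ on $\mathcal Y$. Take them bounded by one, supported in the interior, and odd under reflection of the first coordinate about $1/2$. Put $\gamma=\int|\chi|$.

A *copy* on a cube is a translated and dilated version with the same height. A sum of copies on $m$ equal cubes in dimension $d$, with coefficients in $[-1,1]$, has $C^s$ norm at most $Cm^{s/d}$.

### D.1 Supporting Lemmas

**Lemma D.1 (Witness bound).** *Let $W$ be bounded, and suppose $\int W(x,y)p_0(y'\mid x)\,dx\le v(y')$ for all $y,y'$. Then*

$$
2\|W\|_\infty\,\delta(P)\ge\iint W(x,y)\,p_1(y\mid x)\,dx\,dy-\int v .
$$

*Proof.* For every $K$, Fubini's theorem gives

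$$
\iint W(x,y)\,(P_{0,x}K)(dy)\,dx=\iint\Big\{\int W(x,y)p_0(y'\mid x)\,dx\Big\}K(y',dy)\,dy'\le\int v .
$$

Now use (3). ∎

**Lemma D.2 (Matched priors).** *Let $H\ge1$, let $J\ge2$ be an integer, and put $\beta=H^{-2}J^{-3}$. There are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $J$ moments and*

$$
\mathbb E_{\nu_0}|\theta|\le\beta,\qquad\mathbb E_{\nu_1}|\theta|\ge H\beta .
$$

*Proof.* Let $I$ be uniform on $\{0,\dots,J-1\}$, let $\eta=H^{-2}J^{-4}$, and put

$$
Z_1=\eta+(1-\eta)\sin^2\frac{\pi I}{J},\qquad Z_0=\eta+(1-\eta)\sin^2\frac{\pi(I+1/2)}{J}.
$$

Averaging over $J$ equispaced points integrates trigonometric polynomials of degree below $J$ exactly. Thus $Z_0$ and $Z_1$ share their first $J-1$ moments.

Given $Z_b$, let $\theta$ equal each of $\pm\sqrt{Z_b}$ with probability $\eta/(2Z_b)$, and zero otherwise. Call its law $\nu_b$. Odd moments vanish, and $\mathbb E\theta^{2l}=\eta\,\mathbb EZ_b^{l-1}$ for $l\ge1$. So the required moments agree.

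Finally, $\mathbb E|\theta|=\eta\,\mathbb EZ_b^{-1/2}$. Since $Z_0\ge\sin^2(\pi/(2J))\ge J^{-2}$, this is at most $\eta J=\beta$ for $b=0$. Since $\Pr(Z_1=\eta)=1/J$, it is at least $\sqrt\eta/J=H\beta$ for $b=1$. ∎

**Lemma D.3 (Coordinatewise replacement).** *Let $q_\theta=q_0+\sum_{l=1}^r\theta_lG_l$ be densities with respect to a probability measure. Suppose $q_\theta\ge1/2$ for all $\theta\in[-1,1]^r$, and $\int G_l^2\le1/(2n)$ for all $l$. Then the mixtures of $q_\theta^{\otimes n}$ under $\nu_0^{\otimes r}$ and $\nu_1^{\otimes r}$ are within $r/\sqrt{J!}$ in total variation.*

*Proof.* Replace the law of one coordinate at a time, and condition on the others. Let $q$ be the density with the coordinate being replaced set to zero. Then $\int G_l=0$ and $\iota=\int G_l^2/q\le1/n$.

Write $\nu=\nu_1-\nu_0$. By Cauchy–Schwarz under $q^{\otimes n}$, the distance incurred in this step satisfies

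$$
4\,\mathrm{TV}^2\le\iint(1+\theta\theta'\iota)^n\,\nu(d\theta)\nu(d\theta')
=\sum_{t>J}\binom nt\iota^t\Big(\int\theta^t\,d\nu\Big)^2\le\frac4{J!}.
$$

Sum over the $r$ replacements. ∎

We always take $J=\lceil L\rceil$. This bound then tends to zero whenever $r$ is polynomial in $n$.

### D.2 Proof of Theorem 3.2

Write $\kappa=\max(\kappa_1,\kappa_2)$, where

$$
\kappa_1=2+D_Y+\frac{D_X}2,\qquad\kappa_2=2+D_Y+\frac{2D}{2+D}.
$$

We prove the bound for each exponent.

#### Part 1: matching

Let $\epsilon=n^{-1/\kappa_1}$, with $m_X,m_Y$ as in Sec. 2.3. Let $\varphi_i$ and $\chi_j$ be the copies on these partitions. For a sign matrix $S$, put

$$
p^S(y\mid x)=1+\frac\epsilon L\sum_{i\le m_X}\sum_{j\le m_Y}S_{ij}\,\varphi_i(x)\chi_j(y).
$$

These densities satisfy the model conditions for large $n$.

Under both priors, $p_0=p^S$ and $p_1=p^{S'}$, with $S$ uniform. Under the null prior, $S'$ is obtained by permuting the columns of $S$ uniformly at random. Under the alternative prior, $S'$ is an independent uniform sign matrix.

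*Null.* A bijection that translates the outcome cubes carries every $P_{0,x}$ to $P_{1,x}$. Hence $\delta=0$.

*Separation.* Take $W=\sum S'_{ij}\varphi_i\chi_j$. Then $\|W\|_\infty\le1$ and

$$
\iint Wp_1=\frac\epsilon L\int\varphi^2\int\chi^2 .
$$

Under the alternative, Hoeffding's inequality gives, with probability $1-o(1)$,

$$
\sup_{y,y'}\Big|\int W(x,y)p_0(y'\mid x)\,dx\Big|\le\frac\epsilon L\max_{j,j'}\Big|\frac1{m_X}\sum_iS'_{ij}S_{ij'}\Big|\le\frac{C\epsilon}{L}\sqrt{\frac L{m_X}} .
$$

Lemma D.1 yields $\delta\ge c\epsilon/L$.

*Indistinguishability.* Give the test a $\mathrm{Poisson}(2n)$ number of observations, which exceeds $n$ with probability $1-o(1)$. Given the signs, the arms are independent Poisson processes with intensities $np_a$.

Let $Q_\pm$ be the law of the process in one product cell with sign $\pm$, translated to a reference cell. Put $Q=(Q_++Q_-)/2$ and write $dQ_\pm=(1\pm h)\,dQ$. Then $\int h\,dQ=0$.

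Poisson processes with intensities $\lambda_\pm$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\}$. Since $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$,

$$
\rho:=\int h^2\,dQ\le\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2\le\frac{2n\epsilon^2}{L^2m_Xm_Y}.
$$

The definition of $\kappa_1$ gives $m_X\rho^2\le CL^{-4}$. Therefore $\lambda:=(1+\rho^2)^{m_X}-1\to0$.

Let $O^a_{ij}$ be the data in cell $(i,j)$ of arm $a$. Under the alternative mixture, these are independent with law $Q$. The likelihood ratio of the null mixture to the alternative mixture is

$$
\Lambda=\mathbb E_\tau\prod_{i,j}\{1+h(O^0_{i,\tau(j)})\,h(O^1_{ij})\},
$$

where $\tau$ is a uniform permutation.

To compute $\mathbb E\Lambda^2$, take independent permutations $\tau,\tau'$. Their matchings form a union of cycles. A cycle of length $t$ in $\tau^{-1}\tau'$ corresponds to one with $2t$ vertices. Expand the product along it for a fixed $i$. Because $h$ is centered, only the empty and full edge sets contribute, giving $1+\rho^{2t}$. Moreover,

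$$
(1+\rho^{2t})^{m_X}=1+\sum_{\emptyset\ne I\subseteq[m_X]}\big(\rho^{2|I|}\big)^t\le1+\lambda^t .
$$

Unions of cycles are exactly the invariant sets of a permutation. A fixed set of size $t$ is invariant with probability $1/\binom{m_Y}t$. Hence

$$
\mathbb E\Lambda^2\le\mathbb E\prod_{\text{cycles }\mathcal C}(1+\lambda^{|\mathcal C|})=\sum_{t=0}^{m_Y}\lambda^t\le\frac1{1-\lambda}\to1 .
$$

The total variation distance between the mixtures therefore tends to zero.

#### Part 2: mixing

Let $\epsilon=n^{-1/\kappa_2}$, with $m_Y$ and $\chi_j$ defined at this resolution. Take a second partition of $\mathcal Y$ into $R\asymp\epsilon^{-2D/(2+D)}$ equal cubes $\tilde E_i$, with copies $\tilde\chi_i$. Then

$$
\epsilon\asymp R^{-1/2-1/D},\qquad Rm_Y\asymp n\epsilon^2. \tag{13}
$$

Let $t_i(x)=\sqrt2\cos(2\pi z_i^\top x)$ for $R$ distinct vectors $z_i\in\{1,\dots,\lceil R^{1/d_X}\rceil\}^{d_X}$. These functions are orthonormal and centered, with $C^{s_X}$ norms at most $CR^{1/D_X}$.

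Apply Lemma D.2 with $H=10/\gamma$, so that $\beta\asymp L^{-3}$. For a small constant $c_0$, set

$$
M=\frac{c_0\epsilon}{\sqrt{RL}},\qquad\varrho=\frac{4\beta RM}\gamma,
$$

and define

$$
p_0(y\mid x)=1+\varrho\sum_{i\le R}t_i(x)\tilde\chi_i(y),\qquad
p_1(y\mid x)=1+M\sum_{i\le R}\sum_{j\le m_Y}\theta_{ij}\,t_i(x)\chi_j(y).
$$

The $\theta_{ij}$ are independent. Their law is $\nu_0$ under the null prior and $\nu_1$ under the alternative prior.

*Model membership.* By (13), both $RM$ and $\varrho$ are at most $Cc_0R^{-1/D}$. So $p_0$ and $p_1$ are densities with values in $[1/2,3/2]$ for every $\theta$. Since $1/D=\max(1/D_X,1/D_Y)$, both Hölder norms of $p_0-1$ are at most $Cc_0$. So is the Hölder norm of $p_1-1$ in $x$.

Under either prior, with probability $1-o(1)$,

$$
\max_j\Big\|\sum_i\theta_{ij}t_i\Big\|_\infty+\max_j\Big\|\sum_i\operatorname{sgn}(\theta_{ij})t_i\Big\|_\infty\le C\sqrt{RL}. \tag{14}
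$$

To see this, apply Hoeffding's inequality on a grid of mesh $R^{-2}$, and note that the gradients are bounded by $CR^2$. On (14), the Hölder norm of $p_1-1$ in $y$ is at most $CM\sqrt{RL}\,m_Y^{1/D_Y}\le Cc_0$. Thus $P\in\mathcal P^\circ$ for small $c_0$.

*Null.* Both $R$ and $m_Y$ grow polynomially. By Hoeffding's inequality, with probability $1-o(1)$ under $\nu_0$, every row average and column average of $(|\theta_{ij}|)$ is at most $2\beta$. On this event, put

$$
h_i(y)=\frac1{4\beta}\sum_j\theta_{ij}\chi_j(y),\qquad v(y)=1-\frac1R\sum_i|h_i(y)| .
$$

Then $\int h_i=0$, $\|h_i\|_1\le1/2$ and $v\ge1/2$. For $y'\in\tilde E_i$, define

$$
K(y',y)=|h_i(y)|+\operatorname{sgn}\{\tilde\chi_i(y')\}\,h_i(y)+(1-\|h_i\|_1)\frac{v(y)}{\int v}.
$$

This is nonnegative and integrates to one in $y$, so it is a transition density. The functions $\tilde\chi_i$ and $\operatorname{sgn}\tilde\chi_i$ integrate to zero, and $\int v=R^{-1}\sum_i(1-\|h_i\|_1)$. Therefore

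$$
\int K(y',y)\,dy'=1,\qquad
\varrho\int\tilde\chi_i(y')K(y',y)\,dy'=\frac{\varrho\gamma}Rh_i(y)=M\sum_j\theta_{ij}\chi_j(y).
$$

Hence $P_{0,x}K=P_{1,x}$ for all $x$, and $\delta=0$.

*Separation.* With probability $1-o(1)$ under $\nu_1$, the average of all the $|\theta_{ij}|$ is at least $H\beta/2$. Take

$$
W(x,y)=\sum_{i,j}\operatorname{sgn}(\theta_{ij})\,t_i(x)\operatorname{sgn}\chi_j(y).
$$

By (14), $\|W\|_\infty\le C\sqrt{RL}$. Orthonormality gives

$$
\iint Wp_1\ge\frac{\gamma RMH\beta}2=5\beta RM,\qquad
\int W(x,y)p_0(y'\mid x)\,dx\le\varrho\sum_i|\tilde\chi_i(y')| .
$$

The last function integrates to $\varrho\gamma=4\beta RM$. Lemma D.1 now yields

$$
\delta\ge\frac{c\,\beta RM}{\sqrt{RL}}\ge c\,\epsilon L^{-4}.
$$

*Indistinguishability.* Apply Lemma D.3 with the uniform law on $\mathcal X\times\{0,1\}\times\mathcal Y$ and the directions $G_{ij}=1\{a=1\}M\,t_i(x)\chi_j(y)$. By (13), for large $n$,

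$$
\int G_{ij}^2\le\frac{M^2}{m_Y}\le\frac{C}{nL}\le\frac1{2n}.
$$

The mixtures are therefore within $Rm_Y/\sqrt{J!}=o(1)$ in total variation. ∎

## E Proof of Theorem 3.4

*Statement 1.* Use resolution $\epsilon=\bar\epsilon_n$. Define

$$
\hat\vartheta_{a,j}=\frac1n\sum_{i=1}^nU_{i,a,j}\,k(X_i,\cdot),\qquad
\vartheta_{a,j}=\int p_a(y_j\mid x)\,k(x,\cdot)f(x)\,dx .
$$

The DR bias calculation in Lemma C.3 gives $\|\mathbb E\hat\vartheta_{a,j}-\vartheta_{a,j}\|_{\mathcal H_X}\le C\epsilon$. The summands have norm at most $Cm_Y/n$, and their second moments sum to at most $Cm_Y/n$. Since $m_YL/n\le C\epsilon^2$, Bernstein's inequality gives, with probability at least $1-1/n$,

$$
\max_{a,j}\|\hat\vartheta_{a,j}-\vartheta_{a,j}\|_{\mathcal H_X}\le C\epsilon .
$$

With $\bar\ell_j=N\int_{E_j}\ell(y,\cdot)\,dy$, set

$$
\bar T_n=\min_{\mathbf K\in\mathcal K_N}\Big\|\frac1N\sum_j\Big(\hat\vartheta_{1,j}-\sum_iK_{ij}\hat\vartheta_{0,i}\Big)\otimes\bar\ell_j\Big\|_{\mathcal H}.
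$$

Uniformly in $\mathbf K$, the element inside the norm is within $C\epsilon$ of

$$
\frac1N\sum_j\Big(\int r_j(x)\,k(x,\cdot)f(x)\,dx\Big)\otimes\bar\ell_j .
$$

Lemma C.1(i) gives $\bar T_n\le C_1\epsilon$ under $H_0$. Lemma C.1(ii) gives $\delta_{\mathcal H}\le\bar T_n+C\epsilon$ in general. Rejecting when $\bar T_n>C_1\epsilon$ proves the claim.

*Statement 2.* Continuous characteristic kernels on a cube have infinite-dimensional RKHSs of continuous functions. We may therefore choose a nonzero $h_1\in\mathcal H_X$ with $\int h_1=0$, and a nonconstant $h_2\in\mathcal H_Y$. Choose smooth functions $t$ on $\mathcal X$ and $g$ on $\mathcal Y$ with

$$
\int th_1=1,\qquad\int g=0,\qquad|g|\le1,\qquad b:=\int gh_2>0 .
$$

Apply Lemma D.2 with $H=8\|h_2\|_\infty/b$. Let $\epsilon=n^{-1/(2+D_Y)}$, with $m_Y$ and $\chi_j$ defined at this resolution. Put $M=c_0\epsilon$ and $\varrho=\gamma MH\beta/2$, and define

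$$
u(y)=M\sum_{j\le m_Y}\theta_j\chi_j(y),\qquad p_0=1+t(x)u(y),\qquad p_1=1+\varrho\,t(x)g(y).
$$

For small $c_0$ and large $n$, these laws lie in $\mathcal P^\circ$ for all $\theta\in[-1,1]^{m_Y}$. This time the null prior is $\nu_1^{\otimes m_Y}$ and the alternative prior is $\nu_0^{\otimes m_Y}$. Since $M^2/m_Y\le c_0^2/n$, Lemma D.3 shows that the mixtures are within $o(1)$ in total variation.

Under the null prior, $\|u\|_1\ge\varrho$ with probability $1-o(1)$, by Hoeffding's inequality. Then

$$
K(y',y)=1+\operatorname{sgn}\{u(y')\}\,\frac{\varrho\,g(y)}{\|u\|_1}
$$

is a transition density that sends $1$ to $1$ and $u$ to $\varrho g$. Hence $\delta=0$.

Under the alternative prior, $\|u\|_1\le2\gamma M\beta=4\varrho/H$ with probability $1-o(1)$. For every $K$,

$$
\iint h_1(x)h_2(y)\,(P_{1,x}-P_{0,x}K)(dy)\,dx\ge\varrho b-\|u\|_1\|h_2\|_\infty\ge\frac{\varrho b}2 .
$$

Dividing by $\|h_1\otimes h_2\|_{\mathcal H}$ gives $\delta_{\mathcal H}\ge c\varrho\ge c\,\epsilon L^{-3}$. ∎
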